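\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rf}{\mathfrak{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Measure}{\textsc{Measure}}
\newcommand{\Certify}{\textsc{Certify}}

\title{The Price of Confidence in Safe Linear Bandits:\\ A Fourth-Root Law}
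\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner in the safe linear bandit problem must choose a direction and decide how far along it to go.
Existing regret bounds use one failure probability for both decisions, although only an error in the second can violate the constraint.
We ask how much regret the safety requirement itself causes.
Suppose that a violation may occur with probability at most $\delta=e^{-L}$, while the regret bound needs to hold only with probability $0.99$.
We show that, for large $T$, the minimax regret over star-convex action sets in dimension $d$ is $\sigma\sqrt{T}\,(d+d^{3/4}L^{1/4}+L^{1/2})$ up to universal constants, where $\sigma$ is the effective noise level.
With $d$ directions it is $\sigma\sqrt{dT}\log^{1/4}(d/\delta)+\sigma\sqrt{TL}$, so the usual rate $\sqrt{dT}$ of multi-armed bandits is unattainable even for constant $\delta$.
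These rates follow from upper and lower bounds that also track the number of directions, the reward gap and the confidence level of the regret.
The optimal algorithm commits to a direction early, and the safer it has to be, the earlier it commits.
\end{abstract}

\section{Introduction}

In a stochastic linear bandit \cite{dani,abbasi}, a learner repeatedly picks a vector and collects a noisy linear reward.
The safe version of the problem \cite{moradipari,pacchiano25,hutchinson} adds an unknown constraint $a^\top x_t\le b$, which is observed with noise and must hold in every round.
Since noisy observations leave some doubt about $a$, the learner is allowed a probability $\delta$ of ever violating the constraint.

Hutchinson, Turan and Alizadeh \cite{hutchinson} observed that each action in this problem consists of two decisions: a \emph{direction}, and a \emph{scaling} of that direction.
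From this viewpoint they obtained regret $\tilde\Oc(d\sqrt T)$ in general, $\tilde\Oc(\sqrt{dT})$ for finitely many directions, and $\tilde\Oc(d^2/\Delta+\sqrt T)$ when the best direction is separated from the others by a known gap $\Delta$.
Their algorithms make both decisions at the same confidence level.
However, the two kinds of error have different consequences.
Choosing the second-best drug loses some efficacy, while choosing too large a dose does harm.
A user might accept a one percent chance of high regret and still demand a far smaller chance of a violation.
This raises the question that we study: \emph{if only the scalings have to be right with probability $1-\delta$, how does the optimal regret depend on $\delta$?}

Write $L=\log(1/\delta)$.
Existing bounds contain a term of order $\sqrt{dTL}$, which is the cost of certifying the scalings of $d$ directions throughout the horizon.
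One might hope to pay only $\sqrt{TL}$, the cost of certifying the best direction.
We find that the answer is neither of these.
A direction must be scaled cautiously even while it is only being tried, so exploration is costly even among directions that are nearly tied.
The best response is to explore less, and balancing the two effects produces the \emph{fourth} root of $L$.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}\toprule
Setting & Upper bound from \cite{hutchinson} & Minimax regret (Corollary \ref{cor:minimax})\\\midrule
General & $\sigma\sqrt{dT(d+L)}$ & $\sigma\sqrt T\,\big(d+d^{3/4}L^{1/4}+L^{1/2}\big)$\\[3pt]
$k=d$ directions & $\frac Sb\,\sigma\sqrt{dT\log(d/\delta)}$ & $\sigma\sqrt{dT}\,\log^{1/4}(d/\delta)+\sigma\sqrt{TL}$\\[3pt]
$d^2\le k\le e^d$ directions & $\frac Sb\,\sigma\sqrt{dT\log(k/\delta)}$ & $\sigma\sqrt{dT}\,\big(\log k\,\log(k/\delta)\big)^{1/4}+\sigma\sqrt{TL}$\\[3pt]
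Known gap $\Delta$ & $\frac{\sigma^2d}{\Delta}(d+L)+\sigma\sqrt{TL}$ & $\frac{\sigma^2d}{\Delta}\sqrt{d(d+L)}+\sigma\sqrt{TL}$\\\bottomrule
\end{tabular}
\caption{Regret at confidence $0.99$ when violations have probability at most $\delta=e^{-L}$, for large $T$.
Here $\sigma=\rho S/b$, where $\rho$ is the noise level and $S$ bounds the parameters.
The middle column omits logarithms of $T$ and credits the earlier algorithms with the sharper confidence radius $\sqrt{d+L}$ in place of $\sqrt{dL}$. Those bounds also hold at confidence $1-\delta$.
The last column hides only universal constants.
The last row applies when it is smaller than the first.}
\label{tbl:main}
\end{table}

\paragraph{Contributions}
Table \ref{tbl:main} lists the main special cases of the following results.
\begin{itemize}
\item We give an algorithm, Safe-EC, that uses separate confidence levels for safety and for regret. Its regret has no extra logarithm of $T$ and covers the general, finite and well-separated settings at once. For finitely many directions, it also improves the dependence of the leading term on the constraint limit from $1/b^2$ to $1/b$. (Section \ref{sec:alg})
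\item We prove lower bounds that grow with the required level of safety. They show that the fourth root is necessary, and that $d$ independent directions cost a factor $\log^{1/4}d$ even for constant $\delta$. (Section \ref{sec:lower})
\item The bounds match up to universal constants for every number of directions when $\delta\le1/d$, and for every $\delta\le0.01$ in all four settings of Table \ref{tbl:main}. For $\delta\le1/T$, they also determine the minimax expected regret. (Section \ref{sec:minimax})
\end{itemize}

\paragraph{Related Work}
Constraints have entered bandit problems as budgets \cite{knapsacks}, as requirements to keep up with a baseline \cite{kazerouni}, and as thresholds on unknown smooth functions \cite{sui}.
Roundwise linear constraints were studied in \cite{amani,moradipari}, with variants that hold in expectation over the action \cite{pacchiano21} or for the realized cost \cite{dragazis}.
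For our setting, the best general guarantee that we know of is $\tilde\Oc(d\sqrt T/b)$ \cite{hutchinson,pacchiano25}, and computationally cheaper methods lose a factor $\sqrt d$ \cite{moradipari,colts}.
These guarantees tie safety and regret to one confidence parameter.
The lower bound of \cite{pacchiano25} has order $\max(d\sqrt T,b^{-2})$, and \cite{gangrade} shows that regret and cumulative violation cannot both be $o(\sqrt T)$.
Neither lower bound grows as $\delta\to0$.

Without constraints, the minimax expected regret with $d$ independent arms has order $\sqrt{dT}$ \cite{moss}, and regret bounds that hold with probability $1-p$ must pay a factor $\sqrt{\log(1/p)}$; see \cite{gerchinovitz} and \cite[Chapter 17]{book}.
Varying the confidence level with the amount of data is a known way to remove logarithmic factors \cite{moss,li}, and elimination was recently shown to give $\Oc(d\sqrt T)$ expected regret in unconstrained linear bandits \cite{armelim}.
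We use the same device, together with median elimination \cite{evendar}.

Apart from \cite{hutchinson}, the closest works concern safe best-arm identification.
Wang, Wagenmaker and Jamieson \cite{wang} study independent directions with adjustable doses, and alternate elimination with increases of the dose.
They use one confidence level, and their lower bound gives the learner the safe set.
Shang et al.\ \cite{shang} do use separate confidence levels for safety and for identification.
Both works count samples, so they do not charge for the reward lost by playing below the boundary. That loss is the source of our fourth root.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
The letters $c$ and $C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants.
We write $[n]=\{1,\dots,n\}$, $y^+=\max(y,0)$ and $\|x\|_M=\sqrt{x^\top Mx}$.
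A norm without a subscript is Euclidean.

\paragraph{Problem Setup}
We use the model of \cite{hutchinson}.
In round $t\in[T]$, the learner plays $x_t\in\Xc\subset\Rb^d$ and observes $y_t=\theta^\top x_t+\eta_t'$ and $z_t=a^\top x_t+\eta_t$.
The \emph{instance} $(\theta,a)$ is unknown.
The feasible set is $\Yc=\{x\in\Xc:a^\top x\le b\}$, and a round with $x_t\notin\Yc$ is a \emph{violation}.
With $x_*$ a maximizer of $\theta^\top x$ over $\Yc$, the regret is
\[
R_T=\sum_{t=1}^T\theta^\top(x_*-x_t).
\]
The \emph{gap} of an instance is the infimum of $\theta^\top(x_*-x)$ over all $x\in\Yc$ that are not positive multiples of $x_*$.

\begin{assumption}\label{ass:set}
The set $\Xc$ is a compact subset of the unit ball. It is a union of at most $k$ segments that start at the origin, where $d\le k\le\infty$.
\end{assumption}

\begin{assumption}\label{ass:par}
It holds that $\|\theta\|\le S$, $\|a\|\le S$, $0<b\le S$ and $\theta^\top x_*>0$.
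\end{assumption}

\begin{assumption}\label{ass:noise}
Given the past and $x_t$, each of $\eta_t$ and $\eta_t'$ is centered and $\rho$-subgaussian.
\end{assumption}

The case $k=\infty$ allows any compact star-convex subset of the unit ball.
The learner knows $\Xc,b,S,\rho$ and $T$.
We fix two probabilities
\[
0<\delta\le p\le 0.01 .
\]
A possibly randomized algorithm is \emph{$\delta$-safe} if, on every instance, the probability of at least one violation is at most $\delta$.
Given $\Delta\ge0$, a number $R\ge0$ is \emph{achievable} on $\Xc$ if some $\delta$-safe algorithm has $\Pb(R_T>R)\le p$ on every instance with gap at least $\Delta$, when all noise terms are independent $\Nc(0,\rho^2)$.
Taking $\Delta=0$ includes every instance.
The minimax regret is
\[
\Rf=\sup_{\Xc}\ \inf\{R: R\text{ is achievable on }\Xc\},
\]
where $\Xc$ ranges over the sets in Assumption \ref{ass:set}.

Our bounds use the quantities $\tau=\rho/b$, $\sigma=S\tau$ and
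\begin{equation}\label{eqn:HL}
L=\log\frac1\delta,\qquad H=\min\Big(d,\ \log\frac{ek}{d}\Big)+\log\frac1p,\qquad \Lambda=H+L+\log d .
\end{equation}
They take the form
\begin{equation}\label{eqn:Phi}
\Phi(\Xi)=\sigma\sqrt{TL}+\min\Big(\sigma\sqrt{dT}\;\Xi^{1/4},\ \frac{\sigma^2d\sqrt{\Xi}}{\Delta}\Big)
\end{equation}
for suitable $\Xi$, where $1/0=\infty$.

\paragraph{Technical Approach}
The quantity $H$ is the squared confidence radius needed to \emph{compare} directions, and $\Lambda$ is the one needed to \emph{certify} their scalings.
The following informal calculation explains the rate.
Suppose that the learner spends $N$ rounds on nearly tied directions and then commits to one of them.
Keeping a safe distance from the boundary during these rounds costs about $\sigma\sqrt{dN\Lambda}$.
The chosen direction is suboptimal by about $\sigma\sqrt{dH/N}$, and certifying that direction alone costs $\sigma\sqrt{TL}$.
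The total is
\[
\sigma\sqrt{dN\Lambda}+T\sigma\sqrt{dH/N}+\sigma\sqrt{TL}.
\]
It is minimized at $N=T\sqrt{H/\Lambda}$, where it has order $\Phi(H\Lambda)$ with $\Delta=0$.
Thus the fraction of the horizon spent on exploration should shrink as the safety requirement tightens.

\section{Safe Early Commitment Algorithm}\label{sec:alg}

This section presents \emph{Safe Early Commitment} (Safe-EC, Algorithm \ref{alg:main}) and its guarantees, which are proved in Appendix \ref{apx:upper}.
The algorithm takes two ideas from \cite{hutchinson}. It eliminates directions while rescaling them, as Safe-PE does, and it ends with a one-dimensional problem, as PD-ROFUL does.
It differs in that it stops high-confidence elimination early and makes the final choice at low confidence, with the scalings frozen.

\paragraph{Directions and Scalings}
We represent each direction by its \emph{tip} $u\ne0$, the farthest point of $\Xc$ in that direction. Let
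\[
g(u)=\max(1,\,a^\top u/b),\qquad v(u)=\theta^\top u/g(u).
\]
Then $u/g(u)$ is the farthest feasible point in the direction of $u$, and $v(u)\in[-S,S]$ is its reward.
Since $\theta^\top x_*>0$, the tip $u_*$ in the direction of $x_*$ has $v(u_*)=\theta^\top x_*$.
The algorithm maintains a finite set $\Ac$ of tips and numbers $G(u)\ge1$ that are meant to be upper bounds on $g(u)$.
It only plays actions of the form $u/G(u)$.
We write $d_\Ac=\dim\operatorname{span}\Ac$ and $k_\Ac=\min(|\Ac|,5^d)$.

\paragraph{Measuring and Certifying}
The routine $\Measure(\omega,q)$ takes an accuracy $\omega$ and a failure probability $q$.
It plays
\begin{equation}\label{eqn:n}
n=2d_\Ac\big\lceil 8\tau^2\omega^{-2}\log(4/q)\big\rceil
\end{equation}
actions from $\{u/G(u):u\in\Ac\}$, with repetitions allowed. They are chosen in advance to maximize the determinant of $V=\sum_t x_tx_t^\top$ on the span of $\Ac$.
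From these rounds alone, it computes the least-squares estimates $\hat\theta,\hat a$ on that span and sets
\[
\hat g(u)=\max(1,\,\hat a^\top u/b),\qquad \hat v(u)=\hat\theta^\top u/\hat g(u).
\]
To \emph{tighten} after such a call means to replace $G(u)$ by $\min\big(G(u),\ \hat g(u)+\omega G(u)\big)$ for all $u\in\Ac$.

The routine $\Certify(\bar\omega)$ runs through the integers $i\ge0$ with $2^i\bar\omega\le1/8$ in decreasing order. For each of them, with $\omega=2^i\bar\omega$, it does the following:
\begin{enumerate}
\item Call $\Measure\big(\omega,\ 2^{-i}\delta/(16k_\Ac)\big)$ and tighten.
\item Remove from $\Ac$ every $u$ with $\hat v(u)<\max_{u'\in\Ac}\hat v(u')-16S\omega$.
\end{enumerate}

\begin{algorithm2e}[t]
\caption{Safe Early Commitment (Safe-EC), stopped at round $T$}
\label{alg:main}
\DontPrintSemicolon
\KwIn{$\Xc,b,S,\rho,T,\delta,p$ and an accuracy $\varepsilon\in(0,1/8]$}
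Let $\Ac$ be a finite set of tips such that every tip is within distance $b\varepsilon/(2S)$ of $\Ac$. Set $G\equiv S/b$ and $J=\lceil\log_2(2S/b)\rceil$.\;
\textbf{Stage 1 (expand).} Repeat $J$ times: call $\Measure\big(1/8,\ \delta/(8Jk_\Ac)\big)$ and tighten.\;
\textbf{Stage 2 (certify all directions).} Call $\Certify\big(\varepsilon\sqrt{\Lambda/H}\big)$.\;
\textbf{Stage 3 (select, without tightening).}\;
\For{$i=0,1,\dots,\lceil\log_2d\rceil$}{
 \If{$|\Ac|>K_i:=\lceil2^{-i}d\rceil$}{
  Call $\Measure\big(2^{-i/4}\varepsilon,\ 2^{-i-3}p\max(K_i/|\Ac|,\,5^{-d})\big)$.\;
  Keep in $\Ac$ only the $K_i$ tips with the largest $\hat v$.\;}}
\textbf{Stage 4 (commit).} Now $\Ac=\{\hat u\}$. Call $\Certify\big(\tau\sqrt{L/T}\big)$, then play $\hat u/G(\hat u)$ in any remaining rounds.\;
\end{algorithm2e}

\subsection{General Analysis}

Stage 1 has a start-up cost that does not depend on $T$. It is of order
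\[
W=Sd\,(1+\tau^2\Lambda)\log^2(eS/b).
\]

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{ass:set}--\ref{ass:noise}, Safe-EC is $\delta$-safe for every $\varepsilon\in(0,1/8]$. With probability at least $1-p$,
\begin{equation}\label{eqn:upper}
R_T\le C\Big(W+\sigma\sqrt{TL}+\frac{\sigma^2d\sqrt{H\Lambda}}{S\varepsilon}\Big)+102\,S\varepsilon T .
\end{equation}
If the gap of the instance exceeds $102S\varepsilon$, then on the same event $\hat u=u_*$ and the last term can be dropped.
\end{theorem}

\subsection{Problem-dependent Analysis}

One choice of $\varepsilon$ serves both the worst case ($\Delta=0$) and the well-separated case.
If the gap is in fact smaller than $\Delta$, the algorithm remains safe.

\begin{corollary}\label{cor:upper}
Let $\Delta\ge0$, $\varepsilon_T=\tau\sqrt{d/T}\,(H\Lambda)^{1/4}$ and $\varepsilon=\min\big(\frac18,\max(\frac{\Delta}{103S},\varepsilon_T)\big)$.
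On every instance with gap at least $\Delta$, Safe-EC satisfies $R_T\le C(\Phi(H\Lambda)+W)$ with probability at least $1-p$.
\end{corollary}

\subsection{Comparison with Existing Algorithms}

When $p=\delta$, there is little to gain by separating the two decisions.
For $k=\infty$, Corollary \ref{cor:upper} then recovers the rates of ROFUL and PD-ROFUL without their logarithms of $T$.
For finite $k$, it also removes a factor $S/b$ from the leading term of Safe-PE.
That factor arises in \cite{hutchinson} from bounding the ratio between consecutive scalings by $S/b$. After our Stage 1, the ratio is at most $2$.

When $\delta$ is much smaller than $p$, the squared radius $\Lambda$ in the earlier bounds is replaced by the geometric mean $\sqrt{H\Lambda}$.
For constant $p$ and $L\ge d^3$, the regret is $\Oc(\sigma\sqrt{TL}+W)$ on every action set.
At such safety levels, the dimension-free leading term that \cite{hutchinson} obtained for well-separated instances holds without any separation.

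\begin{remark}
Our guarantees are statistical. For a general action set, $\Ac$ may start out exponentially large in $d$, and we make no claim of computational efficiency. We have not optimized the constants.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

We now show that the trade-off in Section \ref{sec:prelim} applies to all algorithms, including those that never commit.
The proof is in Appendix \ref{apx:lower}.

\begin{theorem}\label{thm:lower}
Let $b\le S/5$, $0\le\Delta\le S/4$ and $T\ge(1+\tau^2)(d\Lambda)^3$. Then
\[
\Rf\ \ge\ c\,\Phi(\Xi),\qquad\text{where}\quad \Xi=H(H+L)+\log(1/p)\log d .
\]
\end{theorem}

\paragraph{Analysis Techniques}
We compare a base instance with two kinds of alternative.
In a \emph{favorable} alternative, a direction that was suboptimal becomes optimal. This forces the learner to collect information about it.
In a \emph{dangerous} alternative, the constraint is tighter in that direction. This forces the learner to keep away from the boundary while it collects the information.
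The regret on the base instance is the product of the amount of information and its price.

For independent directions, we make a random half of them dangerous.
Only one direction can cause the first violation, so the directions share the budget $\delta$. A typical one must therefore be certified at level $\delta/d$, which gives the term $\log d$.

For many directions, we divide the space into blocks of dimension about $\min(d,\log(k/d))$.
The favorable alternatives come from two spherical codes that are far apart but put almost the same number of points in every ellipsoid. Telling them apart requires a large log-determinant of the design matrix.
The dangerous alternatives come from a Gaussian perturbation of $a$. They show that, until the log-determinant is large, any $\delta$-safe algorithm must stay in a pessimistic set whose confidence radius has order $\sqrt L$.
The total distance from the boundary is then at least proportional to $\sqrt L$ times the log-determinant.

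\subsection{Minimax Regret}\label{sec:minimax}

Let $T_0=(\tau+1/\tau)^2(d\Lambda)^3\log^4(eS/b)$. The next two corollaries are proved in Appendix \ref{apx:cor}.

\begin{corollary}\label{cor:minimax}
Let $b\le S/5$, $0\le\Delta\le S/4$ and $T\ge T_0$. If $\delta\le1/d$, or $k\ge d^2$, or $k\le d/p$, then
\[
\Rf\ \asymp\ \sigma\sqrt{TL}+\min\Big(\sigma\sqrt{dT}\,(H\Lambda)^{1/4},\ \frac{\sigma^2d\sqrt{H\Lambda}}{\Delta}\Big).
\]
If none of the three conditions holds, the right-hand side is still an upper bound up to a constant, and it exceeds $\Rf$ by a factor of at most $C\log^{1/4}d$ (at most $C\log^{1/8}d$ when $\Delta=0$).
\end{corollary}

Setting $p=0.01$ gives Table \ref{tbl:main}.
The same rates hold in expectation when violations are rare enough.

\begin{corollary}\label{cor:expect}
Let $b\le S/5$, $\Delta=0$, $p=0.01$, $T\ge T_0$ and $\delta\le1/T$. With Gaussian noise,
\[
\sup_{\Xc}\ \inf_{\delta\text{-safe algorithms}}\ \sup_{(\theta,a)}\ \Eb[R_T^+]\ \asymp\ \sigma\sqrt{TL}+\sigma\sqrt{dT}\,(H\Lambda)^{1/4}.
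\]
\end{corollary}

For example, with the customary choice $\delta=1/T$ and with $d$ directions, the minimax expected regret has order $\sigma\sqrt{dT}\log^{1/4}T+\sigma\sqrt{T\log T}$.

\section{Conclusion}

We separated the confidence needed to choose a direction from the confidence needed to scale it, and found that the cost of exploration is governed by the geometric mean of the two squared radii.
A small gap between our bounds remains when $d/p<k<d^2$ and $\delta>1/d$.
We also leave open the exact rate for $T<T_0$, and the corresponding question for the linked convex constraints of \cite{hutchinson}.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{apx:upper}

We begin with some conventions.
If round $T$ arrives before all calls to \Measure{} are complete, we finish them with fictitious noiseless rounds, so that $\hat u$ is always defined.
We write $v_\Ac=\max_{u\in\Ac}v(u)$, and call $G$ \emph{calibrated} if $g\le G\le2g$ on $\Ac$.
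The \emph{shortfall} of a round is $(v_\Ac-\theta^\top x_t)^+$, where $\Ac$ is taken at the start of the current stage. It is at most $2S$.
In a call to \Measure{}, a tip $u$ is \emph{$\omega$-accurate} if
\[
|(\hat a-a)^\top u|\le b\,\omega\,G(u)\quad\text{and}\quad|(\hat\theta-\theta)^\top u|\le b\,\omega\,G(u).
\]

The first lemma bounds the probability that accuracy fails. Its exchange argument is standard in optimal design \cite{madan}.

\begin{lemma}\label{lem:conc}
Condition on the past at the start of $\Measure(\omega,q)$, where $q\le1$, and let $y\ge1$.
Each $u\in\Ac$ fails to be $y\omega$-accurate with probability at most $4^{1-y^2}q$.
The probability that some $u\in\Ac$ fails is at most $k_\Ac4^{1-y^2}q$.
\end{lemma}
\begin{proof}
Work in the span of $\Ac$, where $V$ is invertible.
Replacing $x_t$ by a candidate action $x$ cannot increase $\det V$, so
\[
\big(1-\|x_t\|_{V^{-1}}^2\big)\big(1+\|x\|_{V^{-1}}^2\big)+(x_t^\top V^{-1}x)^2\le1 .
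\]
Summing over the $n$ rounds gives $(n-d_\Ac)(1+\|x\|_{V^{-1}}^2)+\|x\|_{V^{-1}}^2\le n$.
Hence $\|x\|_{V^{-1}}^2\le d_\Ac/(n-d_\Ac+1)\le2d_\Ac/n$.
With $\beta=\sqrt{8\log(4/q)}$, it follows from \eqref{eqn:n} that
\[
\rho\beta\|u\|_{V^{-1}}\le b\,\omega\,G(u)\qquad\text{for all }u\in\Ac .
\]
The actions are fixed in advance, so $(\hat a-a)^\top x$ is $\rho\|x\|_{V^{-1}}$-subgaussian for every $x$ in the span, and likewise for $\hat\theta$.
Thus a fixed $u$ fails with probability at most $4e^{-y^2\beta^2/2}\le4(q/4)^{y^2}\le4^{1-y^2}q$.
A union bound gives the second claim when $k_\Ac=|\Ac|$.
Otherwise, use a $1/2$-net of the unit sphere with at most $5^d$ points to get
\[
\Pb\big(\|\hat a-a\|_V>y\rho\beta\big)\le5^de^{-y^2\beta^2/8}=5^d(q/4)^{y^2}.
\]
The same holds for $\hat\theta$. Outside these two events, every $u$ is $y\omega$-accurate by Cauchy--Schwarz.
\end{proof}

Next, we record what accuracy implies for scalings and rewards.

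\begin{lemma}\label{lem:det}
Let $\omega\le1/8$, let $u$ be $\omega$-accurate, and suppose that $g(u)\le G(u)$. Put $G'(u)=\min(G(u),\hat g(u)+\omega G(u))$. Then
\[
g(u)\le G'(u)\le g(u)+2\omega G(u).
\]
If also $G(u)\le2g(u)$, then $|\hat v(u)-v(u)|\le8S\omega$ and $\theta^\top u/G'(u)\ge v(u)-4S\omega$.
\end{lemma}
\begin{proof}
We omit the argument $u$. Accuracy gives $|\hat g-g|\le\omega G$, which proves the first claim.
If $G\le2g$, then $\hat g\ge g/2$ and $G/\hat g\le4$. Therefore
\[
|\hat v-v|\le\frac{|(\hat\theta-\theta)^\top u|+|v|\,|\hat g-g|}{\hat g}\le4\omega(b+S)\le8S\omega .
\]
Finally, $0\le1-g/G'\le(G'-g)/g\le4\omega$ and $\theta^\top u/G'=v\,g/G'$.
\end{proof}

We can now bound the cost of certification.

\begin{lemma}\label{lem:cert}
In $\Certify(\bar\omega)$, with probability at least $1-\delta/8$, every tip is $\omega$-accurate in every call that measures it with accuracy $\omega$.
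If this happens and $G$ is calibrated at the start, then:
\begin{enumerate}
\item $G$ stays calibrated and $v_\Ac$ does not change.
\item At the end, $\theta^\top u/G(u)\ge v_\Ac-36S\bar\omega$ for all $u\in\Ac$.
\item The total shortfall is at most $CSd_\Ac\big(1+\tau^2\log(k_\Ac/\delta)/\bar\omega\big)$, with $\Ac$ taken at the start.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:conc}, the failure probability is at most $\sum_{i\ge0}2^{-i}\delta/16=\delta/8$.
Suppose that there is no failure, and consider a call with accuracy $\omega$.
By Lemma \ref{lem:det}, calibration is preserved and all values are estimated to within $8S\omega$.
Thus a best tip survives, and each survivor has $v(u)\ge v_\Ac-32S\omega$.
After tightening, each survivor has $\theta^\top u/G(u)\ge v_\Ac-36S\omega$.
This proves the first two items. If there is no call, they are trivial because $\bar\omega>1/8$.

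It also shows that each round of the call with index $i$ has shortfall at most $72S\,2^i\bar\omega$.
For the first call, this bound holds because $2^i\bar\omega>1/16$.
By \eqref{eqn:n}, the total shortfall is at most
\[
\sum_{i\ge0:\ 2^i\bar\omega\le1/8}72S\,2^i\bar\omega\cdot2d_\Ac\Big(1+\frac{8\tau^2\log(2^{i+6}k_\Ac/\delta)}{4^i\bar\omega^2}\Big),
\]
which gives the third item.
\end{proof}

The selection stage is a version of median elimination \cite{evendar}, preceded by one step that reduces the number of tips to $d$.

\begin{lemma}\label{lem:select}
Stage 3 lasts at most $Cd(1+\tau^2H/\varepsilon^2)$ rounds.
If $G$ is calibrated at its start and $\Ac$ is the set at that time, then for every $y\ge1$, conditionally on the past,
\[
\Pb\big(v(\hat u)<v_\Ac-101\,yS\varepsilon\big)\le4^{1-y^2}p/2 .
\]
\end{lemma}
\begin{proof}
Let $\omega_i$ and $q_i$ be the arguments of \Measure{} in step $i$.

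\textbf{Duration:}
In step $0$, we have $\log(4/q_0)\le\log(32/p)+\min(\log(k/d),d\log5)\le CH$.
In step $i\ge1$, we have $d_\Ac\le|\Ac|\le K_{i-1}\le\min(2K_i,\,2^{2-i}d)$, and so $\log(4/q_i)\le C(H+i)$.
Hence step $i\ge0$ lasts at most $C2^{-i}d\,\big(1+2^{i/2}\tau^2(H+i)/\varepsilon^2\big)$ rounds. These bounds sum to the claimed one.

\textbf{Loss in value:}
Consider step $i$, and let ``accurate'' mean $y\omega_i$-accurate.
By Lemma \ref{lem:conc}, a fixed best tip of the current set is inaccurate with probability at most $4^{1-y^2}2^{-i-3}p$.
By the same lemma and Markov's inequality, the probability that at least $K_i$ tips are inaccurate is at most
\[
4^{1-y^2}q_i\min\big(|\Ac|/K_i,\ 5^d\big)=4^{1-y^2}2^{-i-3}p .
\]
Suppose that neither event occurs. If the best tip is discarded, then one of the $K_i$ retained tips is accurate and has at least as large an estimate.
When $y\omega_i\le1/8$, Lemma \ref{lem:det} shows that the best value drops by at most $16Sy\omega_i$.
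When $y\omega_i>1/8$, the same bound is trivial.
A union bound over $i$ finishes the proof, since $16\sum_{i\ge0}2^{-i/4}<101$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\Ec$ be the event that every measured tip has the requested accuracy in every call of Stages 1, 2 and 4.
By Lemmas \ref{lem:conc} and \ref{lem:cert}, $\Pb(\Ec)\ge1-3\delta/8$.

\textbf{Safety guarantee:}
Initially $g\le S/b=G$.
On $\Ec$, each tightening preserves $g\le G$ by Lemma \ref{lem:det}, and Stage 3 does not change $G$.
Hence all actions are feasible on $\Ec$, whichever tip is selected.

\textbf{Regret guarantee:}
We work on $\Ec$.
Each repetition in Stage 1 gives $G'\le g+G/4$.
At the end of that stage, $G\le\frac43g+4^{-J}S/b\le2g$. Thus $G$ is calibrated from then on.
Using $\log(k_\Ac/\delta)\le2\Lambda$, we bound the total shortfall of each stage.
\begin{itemize}
\item Stage 1 lasts at most $CJd(1+\tau^2(\Lambda+\log J))$ rounds, so it contributes at most $CW$.
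\item Stage 2 has $\bar\omega=\varepsilon\sqrt{\Lambda/H}$. By Lemma \ref{lem:cert}, it contributes at most $CSd(1+\tau^2\sqrt{H\Lambda}/\varepsilon)$.
\item Each round of Stage 3 has shortfall at most $\min(2S,\,36S\varepsilon\sqrt{\Lambda/H})$, by Lemma \ref{lem:cert}. By Lemma \ref{lem:select}, this stage also contributes at most $CSd(1+\tau^2\sqrt{H\Lambda}/\varepsilon)$.
\item Stage 4 has $d_\Ac=k_\Ac=1$ and $\bar\omega=\tau\sqrt{L/T}$. It contributes at most $CS(1+\tau^2L/\bar\omega)+36S\bar\omega T\le C(S+\sigma\sqrt{TL})$.
\end{itemize}
The set $\Ac$ always contains $\hat u$, so the regret of a round is at most its shortfall plus $v(u_*)-v(\hat u)$. Therefore, on $\Ec$,
\begin{equation}\label{eqn:decomp}
0\le R_T\le C\Big(W+\sigma\sqrt{TL}+\frac{\sigma^2d\sqrt{H\Lambda}}{S\varepsilon}\Big)+T\big(v(u_*)-v(\hat u)\big).
\end{equation}

\textbf{Completing the proof:}
The formula for $v$ defines a function on the unit ball with Lipschitz constant at most $S+S^2/b\le2S^2/b$.
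Thus the initial set has $v_\Ac\ge v(u_*)-S\varepsilon$, and on $\Ec$ this still holds at the start of Stage 3.
By Lemma \ref{lem:select},
\begin{equation}\label{eqn:tail}
\Pb\big(\Ec\text{ and }v(u_*)-v(\hat u)>102\,yS\varepsilon\big)\le4^{1-y^2}p/2\qquad\text{for all }y\ge1 .
\end{equation}
Taking $y=1$ proves \eqref{eqn:upper} with probability at least $1-3\delta/8-p/2\ge1-p$.
If the gap exceeds $102S\varepsilon$, then the feasible action $\hat u/g(\hat u)$ must be a positive multiple of $x_*$. Hence $\hat u=u_*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:upper}]
Put $Q=\sigma^2d\sqrt{H\Lambda}$. Then $Q/S\le W$ and
\[
\frac{Q}{S\varepsilon_T}=ST\varepsilon_T=\sigma\sqrt{dT}\,(H\Lambda)^{1/4}.
\]
Since $1/\varepsilon\le8+\min(103S/\Delta,\,1/\varepsilon_T)$, we get $Q/(S\varepsilon)\le8W+103\,\Phi(H\Lambda)$.
If $\Delta\ge103S\varepsilon_T$, then $\Delta\ge103S\varepsilon$ and the last term of \eqref{eqn:upper} can be dropped.
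Otherwise $\varepsilon\le\varepsilon_T$ and $ST\varepsilon_T\le103Q/\Delta$, so that term is at most $C\Phi(H\Lambda)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{apx:lower}

Throughout this appendix, the hypotheses of Theorem \ref{thm:lower} hold and the noise is Gaussian.
We write $\ell=\log(1/p)$, so that $L\ge\ell\ge\log100$.
We use the chain rule for the divergence of stopped bandit histories, as in \cite{kaufmann}, and the following consequence of the data-processing inequality. For probability measures $P,Q$ and an event $E$,
\begin{equation}\label{eqn:kl}
P(E)\log\frac1{Q(E)}\le\KL(P\,\|\,Q)+\log2 .
\end{equation}
The standard basis of $\Rb^d$ is denoted by $e_0,\dots,e_{d-1}$.

\subsection{One direction}

\begin{lemma}\label{lem:one}
Every $R$ that is achievable on $\{\alpha e_0:0\le\alpha\le1/2\}$ satisfies $R\ge\sigma\sqrt{TL}/20$.
\end{lemma}
\begin{proof}
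Let $\theta=Se_0$ and $\varepsilon=\tau\sqrt{L/T}\le1$, and write $x_t=\alpha_te_0$.
Let $P$ and $Q$ be the laws of the history for $a=4be_0$ and $a=(4+\varepsilon)be_0$.
The first instance has gap $S/4\ge\Delta$, and $\KL(P\|Q)\le T\varepsilon^2/(8\tau^2)=L/8$.
The event $E$ that some $\alpha_t$ exceeds $1/(4+\varepsilon)$ has $Q(E)\le\delta$ by safety.
Hence $P(E)\le1/8+(\log2)/L<1/3$ by \eqref{eqn:kl}.
Outside $E$, the regret on the first instance is at least $ST\big(\frac14-\frac1{4+\varepsilon}\big)\ge ST\varepsilon/20$.
\end{proof}

\subsection{A family of instances}

For the next two bounds, let $d\ge4$.
Given a finite set $\Wc$ of unit vectors orthogonal to $e_0$, with $e_1\in\Wc$, and a vector $\phi\perp e_0$, we take
\[
\Xc_\Wc=\{\alpha(e_0+w):0\le\alpha\le\tfrac12,\ w\in\Wc\},\qquad\theta=Se_0,\qquad a=b\,(4e_0-\phi).
\]
Since $b\le S/5$, this is a valid instance whenever $\|\phi\|\le2$. We denote the law of the history by $\Pb_\phi$.
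Write $x_t=\alpha_t(e_0+w_t)$, with $w_t=e_1$ if $x_t=0$, and put $f_t=\alpha_tw_t$. Note that $\|f_t\|\le1/2$.
The rewards carry no information about $\phi$, and the constraint feedback is equivalent to
\[
\tilde z_t=4\alpha_t-z_t/b=\phi^\top f_t+\Nc(0,\tau^2).
\]
The \emph{slack} in round $t$ is $s_t=1-a^\top x_t/b=1-4\alpha_t+\phi^\top f_t$. A violation is a round with $s_t<0$.

Suppose that $\|\phi\|\le1$, and let $\phi_*=\max_{w\in\Wc}\phi^\top w$.
The largest feasible $\alpha$ for $w$ is $1/(4-\phi^\top w)\in[\frac15,\frac13]$.
Thus the regret of round $t$ is $r_t=S\big(\frac1{4-\phi_*}-\alpha_t\big)$.
In a feasible round, $r_t\ge Ss_t/(4-\phi_*)$ and $r_t\ge S\big(\frac1{4-\phi_*}-\frac1{4-\phi^\top w_t}\big)$. Therefore
\begin{equation}\label{eqn:round}
r_t\ge\frac S{25}\max\big(s_t,\ \phi_*-\phi^\top w_t\big)\ge0\qquad\text{whenever }s_t\ge0 .
\end{equation}

We call $\varepsilon$ \emph{admissible} if
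\begin{equation}\label{eqn:adm}
\max\Big(\frac{25\Delta}S,\ \tau\sqrt{\frac\ell T}\Big)\le\varepsilon\le\varepsilon_0:=\min\Big(\tau,\ \frac1{10\sqrt{d\Lambda}}\Big).
\end{equation}
We call $\phi$ \emph{$\varepsilon$-separated} if $\|\phi\|\le1$ and one $w\in\Wc$ exceeds all others in $\phi^\top w$ by at least $\varepsilon$.
By \eqref{eqn:round}, such an instance has gap at least $S\varepsilon/25\ge\Delta$.
Given an algorithm that achieves $R$, we call a run \emph{good} if it has no violation and $R_T\le R$.
On an $\varepsilon$-separated instance, the run is good with probability at least $1-2p\ge0.98$.

\subsection{Independent directions}

\begin{lemma}\label{lem:indep}
Let $\Wc=\{e_1,\dots,e_{d-1}\}$ and let $\varepsilon$ be admissible. Every $R$ that is achievable on $\Xc_\Wc$ satisfies
\[
R\ge cS\min\Big(T\varepsilon,\ \frac{\tau^2d\sqrt{\ell\log(d/\delta)}}{\varepsilon}\Big).
\]
\end{lemma}
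\begin{proof}
We may assume that $R<ST\varepsilon/50$. Call the $m=d-2$ indices $i\in\{2,\dots,d-1\}$ \emph{arms}, and set
\[
n=\Big\lfloor\frac{\tau^2\ell}{4\varepsilon^2}\Big\rfloor,\qquad L_1=\log\frac m{2\delta},\qquad D=\tau\sqrt{\frac{L_1}n}.
\]
Then $\max(L,\frac12\log(d/\delta))\le L_1\le\Lambda$.
By \eqref{eqn:adm}, we have $1\le n\le T/4$ and $n\ge\tau^2\ell/(8\varepsilon^2)$, and hence $D\le2\varepsilon\sqrt\Lambda\le1/(5\sqrt d)$.
For a set $\Dc$ of arms, let
\[
\phi^\Dc=\varepsilon e_1-D\sum_{i\in\Dc}e_i .
\]
Both $\phi^\Dc$ and, for $i\notin\Dc$, $\phi^\Dc+2\varepsilon e_i$ are $\varepsilon$-separated.

Let $N_i$ be the number of plays of arm $i$. Let $\mathcal H_i$ be the history through the $n$th play of arm $i$, or the whole history if $N_i<n$.
If two vectors $\phi$ differ only in coordinate $i$, by an amount $y$, then the laws of $\mathcal H_i$ have divergence at most $ny^2/(8\tau^2)$.

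\textbf{Each arm must be tried:}
Fix $\Dc$ and $i\notin\Dc$.
Under $\phi^\Dc+2\varepsilon e_i$, a good run has $(T-N_i)S\varepsilon/25\le R$ by \eqref{eqn:round}, and so $N_i>T/2$.
Thus the event $\{N_i<n\}$, which is determined by $\mathcal H_i$, has probability at most $2p$ on that instance.
The relevant divergence is at most $n\varepsilon^2/(2\tau^2)\le\ell/8$. By \eqref{eqn:kl},
\begin{equation}\label{eqn:tried}
\Pb_{\phi^\Dc}(N_i<n)\le\frac{\ell/8+\log2}{\ell-\log2}\le\frac13 .
\end{equation}

\textbf{A typical arm must be tried cautiously:}
Now let $\Dc$ be a uniformly random set of arms, and run the algorithm on $\phi^\Dc$.
Let $E_i$ be the event that one of the first $n$ plays of arm $i$ has $\alpha_t>1/(4+D)$, and that no violation occurs in another direction before the first such play.
This event is determined by $\mathcal H_i$ and $\Dc\setminus\{i\}$.
If $i\in\Dc$ and $E_i$ occurs, then the first violation of the run is on arm $i$.
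The events $E_i\cap\{i\in\Dc\}$ are therefore disjoint, and safety gives
\[
\sum_i\Pb(E_i,\ i\in\Dc)\le\delta .
\]
Draw an arm $i$ uniformly and independently. Let $P$ and $Q$ be the laws of $(i,\Dc\setminus\{i\},\mathcal H_i)$ given $i\notin\Dc$ and given $i\in\Dc$, respectively.
Then $Q(E_i)\le2\delta/m=e^{-L_1}$ and $\KL(P\|Q)\le nD^2/(8\tau^2)=L_1/8$. By \eqref{eqn:kl},
\begin{equation}\label{eqn:caut}
P(E_i)\le\frac18+\frac{\log2}{L_1}\le0.28 .
\end{equation}

\textbf{Completing the proof:}
Condition on $i\notin\Dc$, which has probability $1/2$.
By \eqref{eqn:tried} and \eqref{eqn:caut}, with probability at least $0.98-\frac13-0.28>\frac13$, the run is good, $N_i\ge n$ and $E_i$ does not occur.
In that case, each of the first $n$ plays of arm $i$ has slack $1-4\alpha_t\ge D/5$.
By \eqref{eqn:round}, the regret $R^{(i)}$ incurred on arm $i$ is then at least $SnD/125$.
In a good run, the numbers $R^{(i)}$ are nonnegative and sum to at most $R$. Taking expectations over good runs gives
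\[
\frac Rm\ge\frac12\cdot\frac13\cdot\frac{SnD}{125}=\frac{S\tau\sqrt{nL_1}}{750}\ge\frac{cS\tau^2\sqrt{\ell\log(d/\delta)}}{\varepsilon}.
\]
The claim follows because $m\ge d/2$.
\end{proof}

\subsection{Many directions}

We first construct the two spherical codes, using the random halving method of discrepancy theory (see \cite{mww}).
We need two classical facts.
The sets $\{q>0\}$, where $q$ ranges over an $r$-dimensional vector space of functions, have VC dimension at most $r$ \cite{dudley}.
A class of VC dimension at most $r$ cuts out at most $(N+1)^r$ subsets of any $N$ points \cite{sauer}.

\begin{lemma}\label{lem:codes}
There is a universal constant $h_1\ge1000$ such that the following holds for all integers $h\ge h_1$.
There are disjoint sets $U,U'$ of $K=\lfloor e^{h/20}\rfloor$ unit vectors each in $\Rb^h$, such that distinct points of $U\cup U'$ have inner product at most $1/2$, and for every polynomial $q$ of degree at most two,
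\begin{equation}\label{eqn:codes}
\Big|\frac1K\sum_{w\in U}e^{q(w)}-\frac1K\sum_{w\in U'}e^{q(w)}\Big|\le e^{-h/50}\max_{\|w\|=1}e^{q(w)} .
\end{equation}
\end{lemma}
\begin{proof}
Draw $2K$ independent uniform points from $\{\pm h^{-1/2}\}^h$.
By Hoeffding's inequality, some pair has inner product above $1/2$ with probability at most $2K^2e^{-h/8}<1$. Fix an outcome with no such pair.

Group the points into $K$ pairs. Independently for each pair, assign a uniformly chosen member to $U$ and the other to $U'$.
For a fixed set $B$, the difference $|U\cap B|-|U'\cap B|$ is a sum of $K$ independent centered variables in $[-1,1]$.
Its absolute value exceeds $Ke^{-h/50}$ with probability at most $2\exp(-Ke^{-h/25}/2)\le2\exp(-e^{h/100}/4)$.
The sets $\{q>0\}$ cut out at most $(2K+1)^{(h+1)(h+2)/2}\le e^{Ch^3}$ subsets of the points.
For $h_1$ large enough, some assignment therefore has difference at most $Ke^{-h/50}$ in absolute value on all of these sets.
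Finally, write $e^{q(w)}=\int_0^\infty\mathbf 1\{q(w)-\log y>0\}\,dy$ and integrate this bound over $0<y<\max_{\|w\|=1}e^{q(w)}$.
\end{proof}

\begin{lemma}\label{lem:blocks}
Let $h=\lfloor\frac12\min(d,\log(k/d))\rfloor$ and suppose that $h\ge h_1$.
There is a set $\Wc$ with $|\Wc|\le k$ such that, for every admissible $\varepsilon$, every $R$ that is achievable on $\Xc_\Wc$ satisfies
\[
R\ge cS\min\Big(T\varepsilon,\ \frac{\tau^2d\sqrt{h(h+L)}}{\varepsilon}\Big).
\]
\end{lemma}
\begin{proof}
From the coordinates $2,\dots,d-1$, form $m=\lfloor(d-2)/h\rfloor\ge d/(4h)$ disjoint blocks of size $h$.
Let $\Wc$ consist of $e_1$ and a copy of $U$ in each block. Then $|\Wc|=1+mK\le de^{h/20}\le k$.
We may again assume that $R<ST\varepsilon/50$.

Under the \emph{base prior}, $\phi^\top e_1=3\varepsilon$, and the part of $\phi$ in each block is $4\varepsilon w'$ for an independent uniform $w'\in U'$. Unused coordinates are zero.
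The \emph{$j$th favorable prior} is the same, except that block $j$ uses $U$ in place of $U'$.
All these vectors have $\|\phi\|\le5\varepsilon\sqrt d\le1$ and are $\varepsilon$-separated.
Indeed, under the base prior $e_1$ is best, since all other $w\in\Wc$ have $\phi^\top w\le2\varepsilon$.
Under the $j$th favorable prior, exactly one $w$ in block $j$ has $\phi^\top w=4\varepsilon$, and all others have at most $3\varepsilon$.

Fix a block $j$. Let $\mathcal T_t$ be the set of rounds up to $t$ in which $w$ is chosen from this block, and let $N_j=|\mathcal T_T|$.
Put $\Gamma=h/200\ge5$ and $\lambda=\Gamma/(8\varepsilon^2)$. Identifying the block with $\Rb^h$, define
\[
V_t=\tau^{-2}\sum_{i\in\mathcal T_t}f_if_i^\top,\qquad\Sigma_t=(V_t+\lambda I)^{-1},\qquad\Ic_t=\tfrac12\log\det(I+V_t/\lambda).
\]
Each play in the block increases $\Ic_t$ by at most
\begin{equation}\label{eqn:incr}
\frac1{8\tau^2\lambda}=\frac{\varepsilon^2}{\tau^2\Gamma}\le1 .
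\end{equation}
For a reference vector $\phi$ and a perturbation $\xi$ in the block, the likelihood ratio of $\Pb_{\phi+\xi}$ to $\Pb_\phi$ through round $t$ is
\[
\Lc_t(\xi)=\exp\big(\xi^\top Z_t-\tfrac12\xi^\top V_t\xi\big),\qquad Z_t=\tau^{-2}\sum_{i\in\mathcal T_t}f_i(\tilde z_i-\phi^\top f_i).
\]
Let $\gamma=\Nc(0,I/\lambda)$. Completing the square, as in the method of mixtures \cite{abbasi}, gives
\begin{equation}\label{eqn:mix}
\Lc_t(\xi)\,\gamma(d\xi)=M_t\cdot\Nc(\Sigma_tZ_t,\Sigma_t)(d\xi),\qquad M_t=\exp\big(\tfrac12\|Z_t\|_{\Sigma_t}^2-\Ic_t\big).
\end{equation}
Since $M_t$ is a mixture of likelihood ratios, $\Eb_\phi M_t=1$. This also holds at stopping times bounded by $T$.

\textbf{Each block must be explored:}
Let $F=\{N_j<T/2,\ \Ic_T\le\Gamma\}$.
By \eqref{eqn:round}, a good run has $N_j<T/2$ under the base prior and $N_j>T/2$ under the $j$th favorable prior.
In particular, $F$ has probability at most $0.02$ under the latter.

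To compare the two priors, fix the coordinates outside block $j$, and let the reference vector $\phi$ be zero in block $j$.
For $\|\xi\|=4\varepsilon$, we have $\lambda\|\xi\|^2/2=\Gamma$, and so
\[
\Lc_T(\xi)=e^\Gamma\exp\big(\xi^\top Z_T-\tfrac12\xi^\top\Sigma_T^{-1}\xi\big)\le e^\Gamma\exp\big(\tfrac12\|Z_T\|_{\Sigma_T}^2\big)=e^{\Gamma+\Ic_T}M_T .
\]
For every history, $w\mapsto\log\Lc_T(4\varepsilon w)$ is a polynomial of degree at most two.
By \eqref{eqn:codes}, the probabilities of $F$ under the two priors differ by at most
\[
e^{-h/50}\,\Eb_\phi\big[\mathbf 1_F\,e^{\Gamma+\Ic_T}M_T\big]\le e^{-h/50+2\Gamma}=e^{-2\Gamma}\le0.01 .
\]
We average over the other blocks and add the probability, at most $0.02$, that $N_j\ge T/2$. Under the base prior, this gives
\begin{equation}\label{eqn:explored}
\Pb(\Ic_T\le\Gamma)\le0.05 .
\end{equation}

\textbf{The cost of suboptimal directions:}
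Let $R^{(j)}$ be the regret incurred in block $j$.
If $\Ic_T>\Gamma$, then $N_j\ge\tau^2\Gamma^2/\varepsilon^2$ by \eqref{eqn:incr}.
By \eqref{eqn:round} and \eqref{eqn:explored}, with probability at least $0.9$ under the base prior, the run is good and
\begin{equation}\label{eqn:cost1}
R^{(j)}\ge\frac{S\tau^2\Gamma^2}{25\varepsilon}.
\end{equation}

\textbf{Pessimism is necessary:}
In this step and the next, suppose that $L\ge96\Gamma$.
Fix $\phi$ in the support of the base prior, and use it as the reference vector.
Let $t_\circ$ be the first round with $\Ic_t>\Gamma$, or $T$ if there is none. We omit the subscript $t_\circ$ from $\mathcal T,V,\Sigma,\Ic,Z$ and $M$.
By \eqref{eqn:incr}, $\Ic\le2\Gamma$.
Hence $M\ge e^{-2\Gamma}$, and Markov's inequality gives
\[
\Pb_\phi\big(\|Z\|_\Sigma^2>6\Gamma\big)\le\Pb_\phi(M>e^\Gamma)\le e^{-\Gamma}\le0.01 .
\]
Let $B$ be the event that $\|Z\|_\Sigma^2\le6\Gamma$ and that some $i\in\mathcal T$ has $s_i<\frac14\sqrt L\,\|f_i\|_\Sigma$, where the slack is computed under $\phi$.

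Consider a history in $B$ and such a round $i$. Note that $f_i\ne0$.
Under $\phi+\xi$, the slack of the same action is $s_i+\xi^\top f_i$.
When $\xi\sim\Nc(\Sigma Z,\Sigma)$, this is Gaussian with standard deviation $\|f_i\|_\Sigma$ and mean at most
\[
\big(\tfrac14\sqrt L+\sqrt{6\Gamma}\big)\|f_i\|_\Sigma\le\tfrac12\sqrt L\,\|f_i\|_\Sigma .
\]
A standard Gaussian exceeds $y\ge2$ with probability at least $e^{-y^2}$, so this slack is negative with probability at least $e^{-L/4}$.
By a change of measure, Fubini's theorem and \eqref{eqn:mix},
\[
\int\Pb_{\phi+\xi}(\text{a violation occurs by round }t_\circ)\,\gamma(d\xi)\ \ge\ e^{-L/4}\,\Eb_\phi[\mathbf 1_BM]\ \ge\ e^{-L/4-2\Gamma}\,\Pb_\phi(B).
\]
On the other hand, $\lambda^{-1/2}(\sqrt h+\sqrt{2L})\le9\varepsilon\sqrt\Lambda\le1$, so Gaussian concentration gives $\gamma(\|\xi\|>1)\le\delta$.
For $\|\xi\|\le1$, the instance $\phi+\xi$ is valid and has violation probability at most $\delta$.
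The integral is thus at most $2\delta$, and
\[
\Pb_\phi(B)\le2e^{-3L/4+2\Gamma}\le0.01 .
\]
Together with \eqref{eqn:explored}, this shows that with probability at least $0.9$ under the base prior, the run is good, $\Ic>\Gamma$, and
\begin{equation}\label{eqn:pess}
s_i\ge\tfrac14\sqrt L\,\|f_i\|_\Sigma\qquad\text{for all }i\in\mathcal T .
\end{equation}

\textbf{The cost of pessimism:}
Since $\|f_i\|\le1/2$, Cauchy--Schwarz gives $\|f_i\|_\Sigma\ge2f_i^\top\Sigma^{1/2}f_i$.
Let $\mu_1,\dots,\mu_h$ be the eigenvalues of $V/\lambda$. Using $\mu/\sqrt{1+\mu}\ge\log(1+\mu)$ for $\mu\ge0$, we obtain
\[
\sum_{i\in\mathcal T}\|f_i\|_\Sigma\ge2\tau^2\operatorname{tr}(V\Sigma^{1/2})=2\tau^2\sqrt\lambda\sum_{r=1}^h\frac{\mu_r}{\sqrt{1+\mu_r}}\ge4\tau^2\sqrt\lambda\;\Ic .
\]
On the event of the previous step, \eqref{eqn:round} and \eqref{eqn:pess} now give
\begin{equation}\label{eqn:cost2}
R^{(j)}\ge\frac{S\tau^2\sqrt{L\lambda}\;\Gamma}{25}=\frac{S\tau^2\,\Gamma\sqrt{\Gamma L}}{25\sqrt8\,\varepsilon}.
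\end{equation}

\textbf{Completing the proof:}
Use \eqref{eqn:cost1} if $L<96\Gamma$ and \eqref{eqn:cost2} otherwise.
For each $j$, with probability at least $0.9$ under the base prior, the run is good and $R^{(j)}\ge cS\tau^2h\sqrt{h(h+L)}/\varepsilon$.
In a good run, the numbers $R^{(j)}$ are nonnegative and sum to at most $R$.
Taking expectations over good runs and using $mh\ge d/4$ proves the lemma.
\end{proof}

\subsection{Combining the bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Lemma \ref{lem:one} gives $\Rf\ge\sigma\sqrt{TL}/20$, so it remains to treat the second term of $\Phi(\Xi)$.
If $d\le3$, then $\Xi\le CL^2$ and that term is at most $C\sigma\sqrt{TL}$. Assume therefore that $d\ge4$, and set
\[
\varepsilon=\max\Big(\frac{25\Delta}S,\ \tau\sqrt{\frac dT}\;\Xi^{1/4}\Big),\qquad Y=\frac{S\tau^2d\sqrt\Xi}{\varepsilon}.
\]
The second term of $\Phi(\Xi)$ is at most $25Y$, so it suffices to show that $\Rf\ge cY$.
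Note that $Y\le ST\varepsilon$ and $\ell^2\le\Xi\le\Lambda^2$.

If $\varepsilon>\varepsilon_0$, then the assumption on $T$ gives $Y\le\sigma d\Lambda\max(1,10\tau\sqrt{d\Lambda})\le10\sigma\sqrt T$, and Lemma \ref{lem:one} suffices.

Otherwise $\varepsilon$ is admissible.
With $h$ as in Lemma \ref{lem:blocks}, we have $H\le2(h+\ell)$. Since $\ell\le L$, it follows that
\[
\Xi\le C\max\big(h(h+L),\ \ell\log(d/\delta)\big).
\]
If $h\ge h_1$, then one of Lemmas \ref{lem:indep} and \ref{lem:blocks} gives $\Rf\ge c\min(ST\varepsilon,Y)=cY$.
If $h<h_1$, then $\Xi\le C\ell\log(d/\delta)$, and Lemma \ref{lem:indep} gives the same conclusion.
\end{proof}

\section{Proofs of Corollaries \ref{cor:minimax} and \ref{cor:expect}}\label{apx:cor}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
For $T\ge T_0$, we have $W\le\sigma\sqrt T$ and $T\ge(1+\tau^2)(d\Lambda)^3$.
Corollary \ref{cor:upper} and Theorem \ref{thm:lower} thus give
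\[
c\,\Phi(\Xi)\le\Rf\le C\,\Phi(H\Lambda),\qquad\text{with}\quad\Xi\le H\Lambda\le\Xi+H\log d .
\]
If $\delta\le1/d$, then $\log d\le L$. If $k\ge d^2$, then $\log d\le H$. If $k\le d/p$, then $H\le3\log(1/p)$.
In each case $H\log d\le3\Xi$, and the bounds match.
In general, $\Xi\ge H^2+\log d\ge2H\sqrt{\log d}$.
Hence $H\Lambda\le(1+\sqrt{\log d})\,\Xi$, and the last claim follows from \eqref{eqn:Phi}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:expect}]
Suppose that a $\delta$-safe algorithm has $\Eb[R_T^+]\le\bar R$ on every instance. By Markov's inequality, $100\bar R$ is achievable with $p=0.01$.
Since $\delta\le1/T\le1/d$, the lower bound follows from Corollary \ref{cor:minimax}.

For the upper bound, run Safe-EC with $\varepsilon=\min(1/8,\varepsilon_T)$.
Integrating \eqref{eqn:tail} over $y$ gives $\Eb[\mathbf 1_\Ec(v(u_*)-v(\hat u))]\le CS\varepsilon$.
The complement of $\Ec$ contributes at most $2ST\delta\le2S$ to $\Eb[R_T^+]$.
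By \eqref{eqn:decomp} and the calculation in the proof of Corollary \ref{cor:upper}, we conclude that $\Eb[R_T^+]\le C(\Phi(H\Lambda)+W)\le C\Phi(H\Lambda)$.
\end{proof}

\end{document}
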